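\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{A Parameter-Free Single-Loop Algorithm with Optimal Rates\\ for Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized bilevel problems with a strongly convex lower level can be solved in a single loop at the rate $O(1/K)$, as shown by Dong, Ma, Yang and Yin. Their theorem needs stepsizes computed from the problem constants, a fixed symmetric network, and Lipschitz upper-level functions. We remove these three requirements simultaneously. Our algorithm has no parameters, runs on time-varying directed networks, and uses two matrix-vector products and one communication round per iteration. Its squared stationarity and consensus errors are summable under the assumptions of that theorem, and also whenever the upper-level function is bounded below. This eliminates the logarithmic loss of earlier parameter-free single-loop methods. If the upper-level gradient grows like the power $\theta\in[0,1]$ of the distance from the initial point, the same algorithm converges at the rate $O(K^{-2/(2+\theta)})$ without knowing $\theta$. The case $\theta=1$ needs no growth assumption. For every $\theta$, we prove a matching lower bound for deterministic algorithms, with no logarithmic gap.
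\end{abstract}

\section{Introduction}
Bilevel optimization (BO) models learning tasks, such as hyperparameter selection, in which one problem is evaluated at the solution of another. In decentralized bilevel optimization (DBO), a network of $n$ agents solves
\begin{equation}\label{DBO}
\min_{x\in\R^p}\ \Phi(x)=F(x,y^*(x)),\qquad \text{s.t. }\ y^*(x)=\arg\min_{y\in\R^q}f(x,y),
\end{equation}
where $F=\frac1n\sum_iF_i$, $f=\frac1n\sum_if_i$, and the pair $(F_i,f_i)$ is private to agent $i$. We take the lower-level (LL) function $f$ to be strongly convex in $y$. The upper-level (UL) function $F$ may be nonconvex. By the implicit function theorem \cite{GW},
\begin{equation}\label{hg}
\begin{aligned}
\nabla\Phi(x)&=\nabla_1F(x,y^*(x))-\nabla^2_{12}f(x,y^*(x))v^*(x),\\
v^*(x)&:=[\nabla^2_{22}f(x,y^*(x))]^{-1}\nabla_2F(x,y^*(x)).
\end{aligned}
\end{equation}

Early methods for \eqref{DBO} approximate $y^*(x)$ and $v^*(x)$ in inner loops \cite{CHM}. The centralized SOBA framework of Dagr\'eou et al.\ \cite{SOBA} instead takes one step in each of $x$, $y$ and $v$. Dong, Ma, Yang and Yin \cite{DMYY} combined SOBA with gradient tracking and a projection of $v$. For the resulting algorithm, SLDBO, they proved an $O(1/K)$ bound on the smallest squared hypergradient and on the consensus errors \cite[Theorem 3.1]{DMYY}, with no bound on the LL heterogeneity. That result and its successors restrict the UL functions as follows.
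\begin{itemize}
\item (SLDBO, \cite[Assumption 2.1]{DMYY}) Every $F_i$ is $L_{F,0}$-Lipschitz. The projection radius is computed from $L_{F,0}$.
\item (SPARKLE, \cite[Assumption 1]{SPARKLE}) $\|\nabla_2F_i(x,y^*(x))\|\le L_{F,0}$ for all $i$ and $x$. No projection is needed.
\item (S$^3$LDBO, \cite[Assumption II.1]{S3}) $\|\nabla_2F(x,y^*(x))\|\le L_{F,0}$ for all $x$. Strong convexity is required of the average $f$ only.
\end{itemize}
Each of these bounds can fail for a least-squares validation loss. All three methods also use fixed symmetric mixing matrices, and stepsizes that depend on the spectral gap and on constants of the other agents' functions.

Adaptive stepsizes avoid this prior knowledge. The centralized single-loop method S-TFBO of Yang et al.\ \cite{TFBO} and the decentralized method AdaSDBO of Zhai, Yan and Zhang \cite{Ada} attain the rate $1/K$ up to polylogarithmic factors. Both assume Lipschitz UL functions, and in AdaSDBO the agents exchange additional variables to keep their stepsizes consistent. As for lower bounds, Chen, Ji and Zhang \cite{CJZ} treat quadratic LL functions, and Zhang et al.\ \cite{Zhang} treat general LL functions with bounded $\nabla_2F$. In both settings $\nabla\Phi$ is globally Lipschitz. This property is lost when $f$ is not quadratic and $\nabla_2F$ is unbounded.

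\paragraph{Main contributions.}
First, we give a parameter-free algorithm with the per-iteration cost of SLDBO. It achieves all the conclusions of \cite[Theorem 3.1]{DMYY} with no logarithmic loss, and does so on time-varying directed networks. The agents neither project nor exchange stepsizes. Second, we drop the bound on the UL gradient. The rate $1/K$ survives whenever $F$ is bounded below, and in general the algorithm adapts to the growth of $\nabla_2F(x,y^*(x))$, at a rate never worse than $K^{-2/3}$. Third, we prove that its dependence on the accuracy is optimal among deterministic methods for every concave growth profile. Our constants are polynomial in the problem data, but we do not claim that their dependence on the condition number or the network is optimal.

\paragraph{Notation.}
Subscripts $1$ and $2$ indicate derivatives in $x$ and $y$. We use the Euclidean norm for vectors and the operator norm for matrices and tensors. We write $F^*=\inf\Phi$. A vector $z\in\R^p\times\R^q\times\R^q$ has blocks $(x,y,v)$, and a direction $t$ in the same space has blocks $(t_x,t_y,t_v)$. For $\lambda\ge1$ we define the norms
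\[
|z|_\lambda^2=\lambda\|x\|^2+\lambda\|y\|^2+\lambda^{-1}\|v\|^2,\qquad
[t]_\lambda^2=\lambda^{-1}\|t_x\|^2+\lambda\|t_y\|^2+\lambda^{-1}\|t_v\|^2 .
\]

\section{A Parameter-Free Algorithm for Decentralized Bilevel Optimization}
We first state the assumptions and then the algorithm, which we call PF-SLDBO.

\subsection{Assumptions}
\begin{assumption}\label{A1}
There are constants $\sigma,L>0$ such that the following hold.
\begin{enumerate}[(a)]
\item The function $f(x,\cdot)$ is $\sigma$-strongly convex for every $x$.
\item The maps $\nabla F_i$, $\nabla f_i$ and $\nabla^2f_i$ are $L$-Lipschitz for every $i$.
\item $F^*>-\infty$.
\end{enumerate}
\end{assumption}

Round $k$ uses two nonnegative $n\times n$ matrices $A_k=(a^k_{ij})$ and $B_k=(b^k_{ij})$. For $i\ne j$, their $(i,j)$ entries vanish unless $j$ can send to $i$ in that round. Put $A_{k:l}=A_{k-1}\cdots A_l$ and $A_{k:k}=I$, and define $B_{k:l}$ in the same way.

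\begin{assumption}[Network topology]\label{A2}
Each $A_k$ is row stochastic and each $B_k$ is column stochastic. There are an integer $N\ge1$ and $\gamma\in(0,1/2]$ such that, for every $k\ge0$, all entries of $A_{k+N:k}$, of $B_{k+N:k}$ and of the vector $u^k:=B_{k:0}\mathbf 1$ are at least $\gamma$.
\end{assumption}

In \cite{DMYY}, $A_k=B_k=W$ is symmetric and doubly stochastic with $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|<1$. The entries of $W^N$ are within $\rho^N$ of $1/n$, so we may take $N=\lceil\ln(2n)/(1-\rho)\rceil$ and $\gamma=1/(2n)$. Assumption \ref{A2} also covers directed graphs on $n\ge2$ nodes, with self-loops, whose union over any $\tau$ consecutive rounds is strongly connected. There each agent averages uniformly over its in-neighbors in $A_k$ and splits uniformly among its out-neighbors in $B_k$, and we may take $N=n\tau$ and $\gamma=n^{-N}$.

\subsection{The Proposed PF-SLDBO Algorithm}
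For $z=(x,y,v)$, let $d_i(z)$ be the local SOBA direction, with blocks
\[
d_{x,i}=\nabla_1F_i-\nabla^2_{12}f_i\,v,\qquad d_{y,i}=\nabla_2f_i,\qquad d_{v,i}=\nabla^2_{22}f_i\,v-\nabla_2F_i,
\]
where all derivatives are evaluated at $(x,y)$. We write $d=(d_x,d_y,d_v)=\frac1n\sum_id_i$.

\begin{algorithm}[h]
\caption{A Parameter-Free Single-Loop Algorithm for DBO (PF-SLDBO)}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a point $(x^0,y^0)$. Set $z_i^0=(x^0,y^0,0)$, $t_i^0=d_i(z_i^0)$ and $\lambda_i^{-1}=S_i^{-1}=1$ (superscripts are iteration indices).
\FOR{$k=0,1,2,\ldots$, at every agent $i$ in parallel,}
\STATE \vspace{-4mm}
\begin{align}
\lambda_i^k&=\max\{\lambda_i^{k-1},\,1+\|v_i^k\|\},\qquad S_i^k=S_i^{k-1}+[t_i^k]^2_{\lambda_i^k};\label{acc}\\
s_i^k&=\left(\frac{t^k_{x,i}}{\lambda_i^k\,(S_i^k)^{14/15}},\ \frac{t^k_{y,i}}{(S_i^k)^{8/15}},\ \frac{t^k_{v,i}}{(S_i^k)^{12/15}}\right);\label{step}\\
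z_i^{k+1}&=\sum\nolimits_ja^k_{ij}(z_j^k-s_j^k);\label{zup}\\
t_i^{k+1}&=\sum\nolimits_jb^k_{ij}t_j^k+d_i(z_i^{k+1})-d_i(z_i^k).\label{tup}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We comment on the ingredients of Algorithm \ref{alg} and their origins.
\begin{enumerate}[(i)]
\item The three tracked directions are those of SLDBO, up to the sign of $d_{v,i}$. Separate row- and column-stochastic weights come from push-pull methods \cite{Pu,SXK}. The messages for \eqref{zup} and \eqref{tup} are sent in the same round.
\item The accumulator $S_i^k$ is of AdaGrad type \cite{DHS}. Exponents above $1/2$ make the steps square summable, as in Li and Orabona \cite{LO}. Unequal exponents separate the time scales, as in the minimax method TiAda \cite{TiAda}.
\item The weight $\lambda_i^k$ replaces the projection of \cite{DMYY}. It estimates the local smoothness of $\Phi$, which is at most of order $1+\|v^*(x)\|$. The map $d_i$ need not be globally Lipschitz, but it is $2L$-Lipschitz from $|\cdot|_\lambda$ to $[\cdot]_\lambda$ on the set $1+\|v\|\le\lambda$; see Lemma \ref{reg}.
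\end{enumerate}
\end{remark}

\section{Convergence Rate Results for PF-SLDBO}
Let $Z_k$ be the convex hull of $z_1^k,\ldots,z_n^k$. We measure the error by
\[
\Err_k=\max_{(x,y,v)\in Z_k}\Big(\|\nabla\Phi(x)\|+\|y-y^*(x)\|+\|v-v^*(x)\|\Big)+\max_{i,j}\|z_i^k-z_j^k\|.
\]
Thus $\Err_k^2$ bounds the squared hypergradient at every agent and at the network average, as well as the three consensus errors of \cite[Theorem 3.1]{DMYY}. Put $\Delta=\Phi(x^0)-F^*$ and $D=\max_i\|d_i(z_i^0)\|$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a constant $C\ge1$, bounded by a fixed polynomial in $n,N,1/\gamma,L,1/\sigma,\Delta,D$, such that Algorithm \ref{alg} has the following properties, where
\[
G(R):=\sup\big\{\|\nabla_2F(x,y^*(x))\|:\ \|x-x^0\|\le R,\ \Phi(x)\le\Phi(x^0)+C\big\}.
\]
\begin{description}
\item[(a) Stationarity.] For every $\eps>0$, we have $\Err_k\le\eps$ for some
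\begin{equation}\label{hit}
k\le C\,\frac{1+G(C/\eps)}{\eps^2}.
\end{equation}
Moreover, $\sum_{k\ge0}\Err_k^2\le C(1+G(\infty))$.
\item[(b) Consensus Error.] Independently of the objective functions,
\[
\sum_{k\ge0}\max_{i,j}\big(\|x_i^k-x_j^k\|^2+\|y_i^k-y_j^k\|^2\big)\le2^{14}\,n\,(N/\gamma)^6 .
\]
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
\item Suppose that $\nabla_2F(x,y^*(x))$ is bounded, or that $F$ is bounded below, or that $\Phi$ has bounded sublevel sets. Then $\frac1K\sum_{k<K}\Err_k^2=O(1/K)$, $\min_{k<K}\Err_k^2=o(1/K)$ and $\Err_k\to0$.
\item If $\|\nabla_2F(x,y^*(x))\|=O((1+\|x\|)^\theta)$ with $\theta\in[0,1]$, then $\min_{k<K}\Err_k^2=O(K^{-2/(2+\theta)})$. This hypothesis always holds with $\theta=1$.
\end{enumerate}
\end{corollary}

The assumptions of \cite{DMYY} fall under the first case of (i), and every nonnegative smooth loss falls under the second.

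The slower rates in (ii) cannot be avoided. Consider deterministic algorithms, defined in every dimension, that adaptively query points $(x,y)$. A query returns $F$, $\nabla F$, $f$, $\nabla f$ and the full matrices $\nabla^2_{12}f$ and $\nabla^2_{22}f$. The output counts as a query.

\begin{theorem}\label{lower}
There are absolute constants $c,L>0$ with the following property. Let $\Gamma$ be nondecreasing on $[0,\infty)$ with $1\le\Gamma(R)\le1+R$, and let $0<\eps\le c$. For every deterministic algorithm there is an instance with $n=q=1$ and $(x^0,y^0)=0$ such that
\begin{enumerate}[(i)]
\item Assumption \ref{A1} holds with this $L$ and $\sigma=1/2$, and $\Delta\le8$, $D\le4$;
\item $\|\nabla_2F(x,y)\|\le\Gamma(\|x\|)$ for all $(x,y)$;
\item $\|\nabla\Phi(x)\|>\eps$ at each of the first $\lceil c\,\Gamma(1/\eps)/\eps^2\rceil$ queries.
\end{enumerate}
\end{theorem}

If $\Gamma$ is concave, then $\Gamma(C/\eps)\le C\,\Gamma(1/\eps)$. On the class described by (i) and (ii), the bound \eqref{hit} is then $O(\Gamma(1/\eps)/\eps^2)$, which matches (iii). A single algorithm is therefore optimal, up to a constant factor, on all of these classes. The choice $\Gamma(R)=1+R$ shows that no deterministic method retains a uniform $O(1/K)$ rate if the Lipschitz assumption of \cite{DMYY} is simply deleted. For $n$ agents, give them identical functions; the lower bound then applies to their total number of queries.

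\medskip
\noindent{\bf Roadmap of the Proof.}
The analysis in \cite{DMYY} couples all errors in one Lyapunov function, which decreases only for small stepsizes. Here the errors are bounded one after another. The steps are square summable by construction, and hence so are the consensus and tracking errors. It follows that all $S_i^k$ are comparable to a common quantity $S_k$. A weighted average of the iterates thus performs a perturbed centralized iteration, with stepsizes $\beta_k,\eta_k,\alpha_k$ for $y,v,x$ that satisfy
\begin{equation}\label{ident}
\beta_k^2=\eta_k^2/\beta_k=\alpha_k^2/\eta_k=S_k^{-16/15}.
\end{equation}
These identities make the disturbance of each variable by the slower ones summable, whatever $L$ and $\sigma$ are. We then treat $y$, $v$ and $x$ in turn and conclude that $S_k$ is bounded. Finally, the iterates travel a distance $O(1/\eps)$ before reaching accuracy $\eps$. Zhang and Hong \cite{ZH} use a localization of this kind for single-level problems. The details are in Appendix \ref{appA}.

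Theorem \ref{lower} is proved in Appendix \ref{appB} with the zero-chain and resisting-oracle method of Carmon et al.\ \cite{CDHS}. The difficulty is to realize the chain as $y^*(x)$ while keeping $\nabla^2f$ Lipschitz, uniformly in the length of the chain. The closest construction we know is that of Zhang et al.\ \cite{Zhang}, who also place a hierarchy of gated chains, with few active pieces, in the LL response. They assume bounded $\nabla_2F$ and use a partial Legendre transform. We use a binary tree and a telescoping sum of squares.

\section{Concluding Remarks}
We have shown that single-loop DBO needs neither knowledge of the problem constants, nor a fixed symmetric network, nor Lipschitz UL functions. The first two relaxations leave the order of convergence unchanged, and Theorems \ref{main} and \ref{lower} determine the exact cost of the third. The polynomial that bounds $C$ has high degree, so tuned methods have better guarantees in the condition number when their assumptions hold. We have not tested the algorithm numerically. Lowering that degree, allowing stochastic oracles, and extending Theorem \ref{lower} to randomized algorithms are not addressed here.

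\appendix
\section{Proof of the Convergence Results}\label{appA}

\subsection{Notation, Constants and Basic Lemmas}
In this appendix, $C$ denotes a constant that may change between occurrences and is bounded by a fixed polynomial in $n,N,1/\gamma,L,1/\sigma,\Delta,D$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Put $\varrho=(1-\gamma)^{1/N}$, so that $1/(1-\varrho)\le N/\gamma$. Note that $\sum_iu_i^k=n$ and $\gamma\le u_i^k\le n$. Every nondecreasing sequence with $S_{-1}=1$ satisfies
\begin{equation}\label{sum}
\sum_{k\ge0}(S_k-S_{k-1})S_k^{-16/15}\le\int_1^\infty s^{-16/15}\,ds=15 .
\end{equation}

The first lemma is the standard contraction estimate for stochastic matrices. Matrices act on tuples $w=(w_1,\ldots,w_n)$ of vectors, and $\diam w=\max_{i,j}\|w_i-w_j\|$.

\begin{lemma}\label{mix}
For $k\ge l$ and any norm, the following hold.
\begin{description}
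\item[(a)] $\diam(A_{k:l}w)\le2\varrho^{k-l}\diam w$.
\item[(b)] If $\sum_iw_i=0$, then $\sum_i\|(B_{k:l}w)_i\|\le2\varrho^{k-l}\sum_i\|w_i\|$.
\item[(c)] There are probability vectors $\pi^k$ with $\pi^k=A_k^\top\pi^{k+1}$ for all $k$.
\end{description}
\end{lemma}
\begin{proof}
A row-stochastic matrix does not increase $\diam w$. A column-stochastic matrix preserves $\sum_iw_i$ and does not increase $\sum_i\|w_i\|$. Subtract $\gamma$ from every entry of a product of $N$ consecutive matrices. This changes neither the differences in (a) nor the vectors in (b). It leaves a nonnegative matrix whose row sums in (a), and column sums in (b), equal $1-n\gamma$. Both claims follow from $(1-\gamma)^{\lfloor(k-l)/N\rfloor}\le2\varrho^{k-l}$.

As $k\to\infty$, the convex hulls of the rows of $A_{k:l}$ are nested, and by (a) they shrink to a point $\pi^l$. Passing to the limit in $A_{k:l}=A_{k:l+1}A_l$ gives (c).
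\end{proof}

\begin{lemma}\label{reg}
Let $z=(x,y,v)$, $z'=(x',y',v')$ and $\lambda\ge1+\|v\|$. Then
\begin{align}
\|(d_{x,i},d_{v,i})(z')-(d_{x,i},d_{v,i})(z)\|&\le L\lambda\|(x',y')-(x,y)\|+L\|v'-v\|,\label{lip1}\\
[d_i(z')-d_i(z)]_\lambda&\le2L|z'-z|_\lambda,\label{lip2}
\end{align}
and the same bounds hold for $d$. Moreover, $y^*$ is $(L/\sigma)$-Lipschitz and
\begin{equation}\label{lip3}
\|v^*(x')-v^*(x)\|+\|\nabla\Phi(x')-\nabla\Phi(x)\|\lesssim(1+\|v^*(x)\|)\,\|x'-x\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=(x,y)$ and $w'=(x',y')$. We have $(d_{x,i},-d_{v,i})(z)=\nabla F_i(w)-\nabla^2f_i(w)(0,v)$. The increment of this vector is
\[
\nabla F_i(w')-\nabla F_i(w)-\big(\nabla^2f_i(w')-\nabla^2f_i(w)\big)(0,v)-\nabla^2f_i(w')(0,v'-v),
\]
which gives \eqref{lip1}. Since $d_{y,i}$ is $L$-Lipschitz in $w$, we obtain $[d_i(z')-d_i(z)]^2_\lambda\le3L^2|z'-z|^2_\lambda$, and hence \eqref{lip2}. Strong convexity gives $\sigma\|y^*(x)-y^*(x')\|\le\|\nabla_2f(x',y^*(x))\|\le L\|x'-x\|$. Next,
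\begin{equation}\label{res}
d_v(x,y^*(x),v)=\nabla^2_{22}f(x,y^*(x))\,(v-v^*(x)).
\end{equation}
Therefore $\sigma\|v^*(x)-v^*(x')\|\le\|d_v(x',y^*(x'),v^*(x))-d_v(x,y^*(x),v^*(x))\|$, and \eqref{lip1} bounds the first term of \eqref{lip3}. For the second term, apply \eqref{lip1} to $\nabla\Phi(x)=d_x(x,y^*(x),v^*(x))$.
\end{proof}

\subsection{Consensus Error of Algorithm \ref{alg}}
Define $\bar z^k=(\bar x^k,\bar y^k,\bar v^k)=\sum_i\pi_i^kz_i^k$. By \eqref{zup} and Lemma \ref{mix}(c),
\begin{equation}\label{avg}
\bar z^{k+1}=\bar z^k-\sum\nolimits_i\pi_i^ks_i^k .
\end{equation}
Put $d^k=d(\bar z^k)$ and $\Lambda_k=\max_i\lambda_i^k$. The sequence $\Lambda_k$ is nondecreasing, $\Lambda_0=1$, and $\Lambda_k\ge1+\|\bar v^k\|$. The step length, consensus error and tracking error are
\[
m_k=\max_i|s_i^k|_{\Lambda_k},\qquad c_k=\max_{i,j}|z_i^k-z_j^k|_{\Lambda_k},\qquad \delta_k=\max_i[t_i^k-u_i^kd^k]_{\Lambda_k}.
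\]

\begin{lemma}\label{cons}
We have $\lambda_i^k\asymp\Lambda_k$, $\sum_km_k^2\lesssim1$ and $\sum_kc_k^2\le2^{14}n(N/\gamma)^6$. In addition,
\begin{equation}\label{grow}
\Lambda_{k+1}-\Lambda_k\le\max_i\|s^k_{v,i}\|\le\sqrt{\Lambda_k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{acc} and \eqref{step},
\begin{equation}\label{small}
|s_i^k|^2_{\lambda_i^k}\le(S_i^k-S_i^{k-1})(S_i^k)^{-16/15}\le1 .
\end{equation}
In particular $\|s_{v,i}^k\|\le\sqrt{\Lambda_k}$, and \eqref{grow} follows from \eqref{zup}. Hence $\sqrt{\Lambda_{k+1}}\le\sqrt{\Lambda_k}+1$, so for $l\le k$,
\begin{equation}\label{slow}
|\cdot|_{\Lambda_k}\le(1+k-l)\,|\cdot|_{\Lambda_l},\qquad[\cdot]_{\Lambda_k}\le(1+k-l)\,[\cdot]_{\Lambda_l}.
\end{equation}
Unrolling \eqref{zup} gives $z^k=z^0-\sum_{l<k}A_{k:l}s^l$, where $\diam z^0=0$. Apply Lemma \ref{mix}(a) to the $v$ block. With $b=4/(1-\varrho)$, it yields $\diam v^k\le b\sqrt{\Lambda_k}$.

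Now $\Lambda_k=1+\|v_j^l\|$ for some $j$ and some $l\le k$. Thus $\lambda_i^k\ge1+\|v_i^l\|\ge\Lambda_k-b\sqrt{\Lambda_k}$ for every $i$. If $\Lambda_k\ge4b^2$, this is at least $\Lambda_k/2$. Otherwise we use $\lambda_i^k\ge1$. In both cases $\lambda_i^k\le\Lambda_k\le4b^2\lambda_i^k$. By \eqref{small} and \eqref{sum}, we conclude that $\sum_km_k^2\le60nb^2$.

Finally, Lemma \ref{mix}(a) and \eqref{slow} give
\[
c_k\le4\sum_{l<k}(1+k-l)\varrho^{k-l}m_l .
\]
Since $\sum_{j\ge0}(1+j)\varrho^j=(1-\varrho)^{-2}$, Young's convolution inequality shows that
$\sum_kc_k^2\le16(1-\varrho)^{-4}\cdot60nb^2\le2^{14}n(1-\varrho)^{-6}$.
\end{proof}

\begin{lemma}\label{track}
We have $\sum_k\delta_k^2\lesssim1$.
\end{lemma}
\begin{proof}
Let $\bar t^k=\frac1n\sum_it_i^k$. Column stochasticity gives $\bar t^k=\frac1n\sum_id_i(z_i^k)$, so $[\bar t^k-d^k]_{\Lambda_k}\le2Lc_k$ by \eqref{lip2}. Put $h_i^k=t_i^k-u_i^k\bar t^k$ and $g_i^k=d_i(z_i^{k+1})-d_i(z_i^k)$. Since $u^{k+1}=B_ku^k$, the update \eqref{tup} becomes
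\[
h_i^{k+1}=(B_kh^k)_i+\Big(g_i^k-\frac{u_i^{k+1}}n\sum\nolimits_jg_j^k\Big).
\]
Both $h_i^0$ and the term in parentheses sum to zero over $i$. We have $[h_i^0]_{\Lambda_0}\le2D$, and $[g_i^k]_{\Lambda_k}\le2L(c_k+m_k)$ by \eqref{zup} and \eqref{lip2}. Lemma \ref{mix}(b) and \eqref{slow} now give
\[
\max_i[h_i^k]_{\Lambda_k}\lesssim(1+k)\varrho^k+\sum_{l<k}(1+k-l)\varrho^{k-1-l}(c_l+m_l).
\]
By Lemma \ref{cons} and Young's convolution inequality, the squares of the right side sum to at most $C$. It remains to note that $\delta_k\le\max_i[h_i^k]_{\Lambda_k}+2nLc_k$.
\end{proof}

We next show that the local stepsizes are comparable, although they are never exchanged. Define
\begin{gather*}
r_k=[d^k]_{\Lambda_k},\qquad\hat r_k=r_k+\delta_k,\qquad S_k=1+\sum_{l\le k}r_l^2,\\
\beta_k=S_k^{-8/15},\qquad\eta_k=S_k^{-12/15},\qquad\alpha_k=S_k^{-14/15},\qquad\omega_k=\beta_k^2\hat r_k^2+\delta_k^2 .
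\end{gather*}
Then $\alpha_k\le\eta_k\le\beta_k\le1$ and \eqref{ident} holds. By \eqref{sum} and Lemma \ref{track},
\begin{equation}\label{omega}
\sum\nolimits_k\omega_k\lesssim1 .
\end{equation}

\begin{lemma}\label{central}
There are numbers $\hat\alpha_k\asymp\alpha_k$, $\hat\beta_k\asymp\beta_k$, $\hat\eta_k\asymp\eta_k$ and vectors $\xi^k$ with $[\xi^k]_{\Lambda_k}\lesssim\delta_k$ such that
\begin{equation}\label{cen}
\bar z^{k+1}-\bar z^k=-\Big(\frac{\hat\alpha_k}{\Lambda_k}(d_x^k+\xi_x^k),\ \hat\beta_k(d_y^k+\xi_y^k),\ \hat\eta_k(d_v^k+\xi_v^k)\Big).
\end{equation}
Furthermore,
\begin{equation}\label{move}
\begin{gathered}
\sqrt{\Lambda_k}\,\|\bar x^{k+1}-\bar x^k\|\lesssim\alpha_k\hat r_k,\qquad
\sqrt{\Lambda_k}\,\|\bar y^{k+1}-\bar y^k\|\lesssim\beta_k\hat r_k,\\
\|\bar v^{k+1}-\bar v^k\|+(\Lambda_{k+1}-\Lambda_k)\lesssim\sqrt{\Lambda_k}\,\eta_k\hat r_k .
\end{gathered}
\end{equation}
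\end{lemma}
\begin{proof}
Since $\lambda_i^k\asymp\Lambda_k$ and $u_i^k\asymp1$, we have $[t_i^k]^2_{\lambda_i^k}\lesssim r_k^2+\delta_k^2$ and $r_k^2\lesssim[t_i^k]^2_{\lambda_i^k}+\delta_k^2$. Sum over the iterations, and use Lemma \ref{track} and $S_i^k,S_k\ge1$. This gives $S_i^k\asymp S_k$.

Set $\hat\beta_k=\sum_i\pi_i^ku_i^k(S_i^k)^{-8/15}\asymp\beta_k$. By \eqref{avg}, the $y$ block of \eqref{cen} holds with $\xi_y^k$ a convex combination of the vectors $t^k_{y,i}/u_i^k-d_y^k$. Hence $\sqrt{\Lambda_k}\|\xi_y^k\|\le\delta_k/\gamma$. For the $v$ and $x$ blocks, replace $(S_i^k)^{-8/15}$ by $(S_i^k)^{-12/15}$ and by $(S_i^k)^{-14/15}\Lambda_k/\lambda_i^k$, respectively. This gives $\|\xi_v^k\|,\|\xi_x^k\|\le\sqrt{\Lambda_k}\,\delta_k/\gamma$.

The bounds on the increments of $\bar z^k$ follow from \eqref{cen}. The bound on $\Lambda_{k+1}-\Lambda_k$ follows from \eqref{grow} and $\|s_{v,i}^k\|\lesssim\eta_k\|t_{v,i}^k\|\lesssim\eta_k\sqrt{\Lambda_k}\,\hat r_k$.
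\end{proof}

\subsection{Convergence Rate of Algorithm \ref{alg}}
Let $e_y^k=\bar y^k-y^*(\bar x^k)$ and $e_v^k=d_v(\bar x^k,y^*(\bar x^k),\bar v^k)$, and define
\[
Y_k=\sqrt{\Lambda_k}\,\|e_y^k\|,\qquad V_k=\|e_v^k\|/\sqrt{\Lambda_k},\qquad X_k=\|\nabla\Phi(\bar x^k)\|/\sqrt{\Lambda_k}.
\]
Initially $Y_0\le D/\sigma$ and $V_0\le D+LY_0$. From \eqref{res} and \eqref{lip1} we obtain
\begin{equation}\label{bias}
\begin{gathered}
\|\bar v^k-v^*(\bar x^k)\|\le\sqrt{\Lambda_k}\,V_k/\sigma,\qquad\|d_v^k-e_v^k\|\le L\sqrt{\Lambda_k}\,Y_k,\\
\|d_x^k-\nabla\Phi(\bar x^k)\|\lesssim\sqrt{\Lambda_k}\,(Y_k+V_k).
\end{gathered}
\end{equation}

\begin{lemma}\label{ly}
We have $\sup_kY_k^2+\sum_k\beta_kY_k^2\lesssim1$.
\end{lemma}
\begin{proof}
By \eqref{cen}, $e_y^{k+1}-e_y^k=-\hat\beta_k(d_y^k+\xi_y^k)-(y^*(\bar x^{k+1})-y^*(\bar x^k))$. By \eqref{move} and the Lipschitz continuity of $y^*$, we have $\Lambda_k\|e_y^{k+1}-e_y^k\|^2\lesssim\omega_k$. Strong convexity gives $\langle e_y^k,d_y^k\rangle\ge\sigma\|e_y^k\|^2$. Expanding the square, we find
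\begin{align}
\Lambda_k\|e_y^{k+1}\|^2&\le Y_k^2-2\sigma\hat\beta_kY_k^2+C(\beta_kY_k\delta_k+\alpha_kY_k\hat r_k+\omega_k)\nonumber\\
&\le Y_k^2-\sigma\hat\beta_kY_k^2+C\omega_k.\label{yrec}
\end{align}
The second step uses Young's inequality and $\alpha_k^2/\beta_k\le\beta_k^2$. Dividing by $\Lambda_k\ge1$ gives $\|e_y^{k+1}\|^2\le\|e_y^k\|^2+C\omega_k$. Hence $\|e_y^k\|\lesssim1$ by \eqref{omega}.

It remains to account for the change of weight. Let $\iota_k=(\Lambda_{k+1}-\Lambda_k)/\Lambda_k$, which lies in $[0,1]$ by \eqref{grow}. Using \eqref{move}, then $\|e_y^k\|\lesssim1$, and then $\eta_k^2/\beta_k=\beta_k^2$, we get
\[
\iota_kY_k^2\le C\eta_k\hat r_kY_k\|e_y^k\|\le C\eta_k\hat r_kY_k\le\tfrac\sigma2\hat\beta_kY_k^2+C\omega_k .
\]
Multiplying \eqref{yrec} by $1+\iota_k$ therefore yields $Y_{k+1}^2\le Y_k^2-\frac\sigma2\hat\beta_kY_k^2+C\omega_k$. Sum over $k$ and apply \eqref{omega}.
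\end{proof}

\begin{lemma}\label{lv}
We have $\sup_kV_k^2+\sum_k\eta_kV_k^2\lesssim1$. Moreover,
\begin{equation}\label{Lam}
\Lambda_k\asymp1+\max_{l\le k}\|v^*(\bar x^l)\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $H_k=\nabla^2_{22}f(\bar x^k,y^*(\bar x^k))$, so that $\sigma I\preceq H_k\preceq LI$. Then $e_v^{k+1}-e_v^k=H_k(\bar v^{k+1}-\bar v^k)+w^k$, where
\[
w^k=d_v(\bar x^{k+1},y^*(\bar x^{k+1}),\bar v^{k+1})-d_v(\bar x^k,y^*(\bar x^k),\bar v^{k+1}).
\]
By \eqref{lip1}, $\Lambda_{k+1}\le2\Lambda_k$ and \eqref{move}, we have $\|w^k\|\lesssim\sqrt{\Lambda_k}\,\alpha_k\hat r_k$ and $\|e_v^{k+1}-e_v^k\|^2\lesssim\Lambda_k\omega_k$. Write $\bar v^{k+1}-\bar v^k=-\hat\eta_ke_v^k-\hat\eta_k(d_v^k-e_v^k+\xi_v^k)$ and use \eqref{bias}. This gives
\begin{align*}
V_{k+1}^2\le\|e_v^{k+1}\|^2/\Lambda_k
&\le V_k^2-2\sigma\hat\eta_kV_k^2+C\big(\eta_kV_k(Y_k+\delta_k)+\alpha_kV_k\hat r_k+\omega_k\big)\\
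&\le V_k^2-\sigma\hat\eta_kV_k^2+C(\eta_kY_k^2+\omega_k),
\end{align*}
where the last step uses $\alpha_k^2/\eta_k=\beta_k^2$. Summation, Lemma \ref{ly} and \eqref{omega} prove the first claim.

For $l\le k$ and every $i$, we now have $\|v_i^l-v^*(\bar x^l)\|\le\sqrt{\Lambda_l}\,(c_l+V_l/\sigma)\lesssim\sqrt{\Lambda_k}$. The two sides of \eqref{Lam} thus differ by at most $C\sqrt{\Lambda_k}\le(\Lambda_k+C^2)/2$. Both sides are at least $1$, so \eqref{Lam} follows.
\end{proof}

\begin{lemma}\label{lx}
We have $\sup_k\Phi(\bar x^k)\le\Phi(x^0)+C$ and $\sum_k(X_k^2+Y_k^2+V_k^2)\lesssim1$.
\end{lemma}
\begin{proof}
By \eqref{lip3} and \eqref{Lam}, $\|\nabla\Phi(x)-\nabla\Phi(\bar x^k)\|\lesssim\Lambda_k\|x-\bar x^k\|$ for every $x$. Integrate along the segment from $\bar x^k$ to $\bar x^{k+1}$, and use \eqref{cen}, \eqref{move} and \eqref{bias}:
\begin{align*}
\Phi(\bar x^{k+1})-\Phi(\bar x^k)&\le\langle\nabla\Phi(\bar x^k),\bar x^{k+1}-\bar x^k\rangle+C\Lambda_k\|\bar x^{k+1}-\bar x^k\|^2\\
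&\le-\hat\alpha_kX_k^2+C\alpha_kX_k(Y_k+V_k+\delta_k)+C\omega_k\\
&\le-\tfrac12\hat\alpha_kX_k^2+C(\alpha_kY_k^2+\alpha_kV_k^2+\omega_k).
\end{align*}
By Lemmas \ref{ly} and \ref{lv} and \eqref{omega}, the positive terms sum to at most $C$. This proves the first claim. Since $\Phi\ge F^*$, it also gives $\sum_k\alpha_kX_k^2\lesssim1$, and so
\begin{equation}\label{weighted}
\sum\nolimits_k\alpha_k(X_k^2+Y_k^2+V_k^2)\lesssim1 .
\end{equation}
From \eqref{bias} and $\|d_y^k\|\le L\|e_y^k\|$ we have $r_k\lesssim X_k+Y_k+V_k$. As $\alpha_k$ is nonincreasing, for every $K$,
\[
S_K^{1/15}=\alpha_KS_K\le1+\sum_{k\le K}\alpha_kr_k^2\lesssim1 .
\]
Raising this to the power $14$ gives $1/\alpha_K\lesssim1$. The second claim now follows from \eqref{weighted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (b) follows from Lemma \ref{cons}, because $\Lambda_k\ge1$.

For part (a), every $z\in Z_k$ satisfies $|z-\bar z^k|_{\Lambda_k}\le c_k$. Combining this with Lemma \ref{reg}, \eqref{bias} and \eqref{Lam} gives $\Err_k\lesssim\sqrt{\Lambda_k}\,(X_k+Y_k+V_k+c_k)$. By Lemmas \ref{cons} and \ref{lx},
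\begin{equation}\label{key}
\sum\nolimits_k\Err_k^2/\Lambda_k\lesssim1 .
\end{equation}
Recall that $\|v^*(x)\|\le\|\nabla_2F(x,y^*(x))\|/\sigma$. Take the constant in the definition of $G$ at least as large as the one in Lemma \ref{lx}. Then \eqref{Lam} gives
\begin{equation}\label{LamG}
\Lambda_k\lesssim1+G\Big(\max_{l\le k}\|\bar x^l-x^0\|\Big).
\end{equation}
Together with \eqref{key}, this proves $\sum_k\Err_k^2\lesssim1+G(\infty)$.

Now suppose that $\Err_k>\eps$ for all $k<K$. By \eqref{avg}, $\|\bar x^{k+1}-\bar x^k\|\le m_k/\sqrt{\Lambda_k}$. The Cauchy--Schwarz inequality yields
\[
\eps\sum_{k<K}\|\bar x^{k+1}-\bar x^k\|\le\Big(\sum_k\Err_k^2/\Lambda_k\Big)^{1/2}\Big(\sum_km_k^2\Big)^{1/2}\lesssim1 .
\]
Hence $\Lambda_K\lesssim1+G(C/\eps)$ by \eqref{LamG}, and \eqref{key} gives $K\eps^2\lesssim1+G(C/\eps)$. The first index with $\Err_k\le\eps$ therefore exists and satisfies \eqref{hit}. Enlarging $C$ only weakens these statements, so one constant serves for all of them.
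\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In the first and third cases of (i), $G(\infty)$ is clearly finite. In the second, the inequality $\|\nabla F\|^2\le2L(F-\inf F)$ gives $G(\infty)^2\le2L(\Phi(x^0)+C-\inf F)$. Thus $\sum_k\Err_k^2<\infty$, and $K\min_{k<K}\Err_k^2\le2\sum_{k\ge\lfloor K/2\rfloor}\Err_k^2\to0$.

In (ii), the bound \eqref{hit} is $O(\eps^{-2-\theta})$ for $\eps\le1$. The hypothesis holds with $\theta=1$ because $x\mapsto\nabla_2F(x,y^*(x))$ is Lipschitz.
\end{proof}

\section{Proof of the Lower Bound}\label{appB}
The notation here is independent of Appendix \ref{appA}, and $C$ denotes absolute constants.

\subsection{A Zero-Chain on a Binary Tree}
Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\vartheta(t)=\chi(2+t)\chi(2-t),\qquad\psi(t)=\int_0^t\vartheta(s)\,ds,\\
g_1(t)=10\int_{-\infty}^t\chi(s+2)\chi(5-s)\,ds,\qquad g_2(t)=10\int_{-\infty}^t\chi(s-1)\chi(5-s)\,ds .
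\end{gather*}
Thus $\vartheta=1$ and $\psi(t)=t$ on $[-1,1]$, while $\vartheta=0$ outside $(-2,2)$. Also $g_1'=10$ on $[-1,4]$, $g_2'=10$ on $[2,4]$, and $g_2=0$ on $(-\infty,1]$.

Take a complete binary tree with leaves at level $0$ and root at level $J$. Number its $T=2^{J+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root has number $T$. Put $r_j=2^{j/2}$ for $j\ge0$, and write $r(\nu)=r_j$ if node $\nu$ has level $j$. For $\zeta\in\R^T$, let
\[
\tau_\nu=\zeta_\nu/r(\nu),\qquad o_\nu=1-\chi(\tau_\nu-2),\qquad e_\nu=\chi(\tau_\nu-3).
\]
For a leaf, set $V_\nu=g_1(\tau_\nu)$. For a node $\nu$ at level $j\ge1$ with left child $\nu'$ and right child $\nu''$, set
\begin{align*}
U_\nu&=V_{\nu'}+e_{\nu'}\big(V_{\nu''}+e_{\nu''}\,r_jg_1(\tau_\nu)\big),\qquad M_j=\sup_\zeta U_\nu,\\
V_\nu&=M_j-o_\nu(M_j-U_\nu)+r_jg_2(\tau_\nu).
\end{align*}
As $\tau_\nu$ increases, $o_\nu$ first switches off the subtree below $\nu$. Only afterwards does $e_\nu$ switch on the next part of the chain.

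By induction, $U_\nu$ and $V_\nu$ are nonnegative and nondecreasing in every coordinate. Also $\sup V_\nu\le2\sup V_{\nu'}+Cr_j$. Dividing by $2^j$ and summing over the levels gives $M_j\le\sup V_\nu\le Cr_j^2$. Write $V=V_T$ and define
\[
Q(\zeta)=\sum_\nu\frac{\zeta_\nu^2}{2r(\nu)},\qquad H(\zeta)=64r_J^2\,\psi\Big(\frac{Q(\zeta)}{64r_J^2}\Big)-V(\zeta).
\]

\begin{lemma}\label{large}
If $\zeta_T=0$, then $\|\nabla H(\zeta)+\zeta/r_J\|>1$.
\end{lemma}
\begin{proof}
Suppose the norm is at most $1$. With $a=\psi'(Q/(64r_J^2))\in[0,1]$, coordinate $\nu$ of the vector is
\begin{equation}\label{coord}
a\tau_\nu+\zeta_\nu/r_J-\partial_\nu V .
\end{equation}
If $|\tau_\nu|\ge5$, then $\partial_\nu V=0$. The sum of $\zeta_\nu^2$ over these nodes is therefore at most $r_J^2$. Since $\sum_\nu r(\nu)=\sum_{j\le J}2^{J-j/2}\le4r_J^2$, we obtain $Q\le r_J^2/2+50r_J^2$, and so $a=1$. As $\partial_\nu V\ge0$, \eqref{coord} now forces $\tau_\nu\ge-1$ for every $\nu$.

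We claim that if $\tau_\nu<4$, then the subtree rooted at $\nu$ contains a node $\mu$ with $\tau_\mu<4$ and $\partial_\mu V_\nu\ge10$. We argue by induction on the level. In each case the remaining terms of $V_\nu$ have nonnegative derivatives.
\begin{itemize}
\item If $\nu$ is a leaf, take $\mu=\nu$ and use $g_1'=10$.
\item If $\nu$ is not a leaf and $\tau_\nu\ge2$, take $\mu=\nu$ and use $g_2'=10$.
\item Otherwise $V_\nu=U_\nu+r(\nu)g_2(\tau_\nu)$ near $\zeta$. If $\tau_{\nu'}<4$, apply the induction hypothesis to $\nu'$. If $\tau_{\nu'}\ge4>\tau_{\nu''}$, then $e_{\nu'}=1$ and we apply it to $\nu''$. If both are at least $4$, then $e_{\nu'}=e_{\nu''}=1$, and we take $\mu=\nu$ and use $g_1'=10$.
\end{itemize}
Apply the claim to the root. At the resulting node $\mu$, \eqref{coord} is at most $4+4-10=-2$, a contradiction.
\end{proof}

\begin{lemma}\label{scales}
There is a decomposition $H=\sum_{j=0}^{J+1}P_j$ into smooth functions with the following properties, where $H_m=\sum_{j\ge m}P_j$ for $0\le m\le J+2$.
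\begin{description}
\item[(a)] $\|\nabla^\ell P_j\|\le Cr_j^{2-\ell}$ for $\ell=0,1,2,3$.
\item[(b)] $|H-H_m|\le Cr_m^2$, $\|\nabla H_m\|\le Cr_J$, $\|\nabla^2H_m\|\le C$ and $\|\nabla^3H_m\|\le C/r_m$.
\item[(c)] If $\zeta_\mu=0$ for all $\mu\ge i$, then $\partial_\mu P_j(\zeta)=0$ for all $\mu>i$ and all $j$.
\end{description}
\end{lemma}
\begin{proof}
Unrolling the recursion gives $V=\sum_\nu w_\nu b_\nu$. The weights are defined by $w_T=1$, $w_{\nu'}=w_\nu o_\nu$ and $w_{\nu''}=w_\nu o_\nu e_{\nu'}$. For a leaf, $b_\nu=g_1(\tau_\nu)$. At level $j\ge1$,
\[
b_\nu=o_\nu e_{\nu'}e_{\nu''}\,r_jg_1(\tau_\nu)+(1-o_\nu)M_j+r_jg_2(\tau_\nu).
\]
For $j\le J$, let $-P_j$ be the sum of $w_\nu b_\nu$ over the nodes at level $j$. Let $P_{J+1}=H+V$.

Call $\nu$ \emph{live} at $\zeta$ if $\tau_\mu<3$ for every factor $o_\mu$ of $w_\nu$, and $\tau_\mu>3$ for every factor $e_\mu$ of $w_\nu$. If $\nu$ is not live, then $w_\nu$ and all its derivatives vanish at $\zeta$. Each level has at most two live nodes, and at most one of them has $\tau_\nu<3$. This follows by induction from the root: the parent of a live node is live and has $\tau<3$, and if both children are live then $\tau_{\nu'}>3$.

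Let $\nu$ have level $j$. The factors of $w_\nu$ take values in $[0,1]$ and depend on distinct coordinates, none of which occurs in $b_\nu$. The product $w_\nu b_\nu$ involves at most two coordinates at each level $l\ge j-1$, and none at lower levels. For $\ell\le3$, its partial derivatives satisfy
\[
|\partial_{\mu_1}\cdots\partial_{\mu_\ell}(w_\nu b_\nu)|\le\frac{Cr_j^2}{r(\mu_1)\cdots r(\mu_\ell)} .
\]
Let $a\in\R^T$ be a unit vector, and let $a_l$ be the norm of its block at level $l$, with $a_l=0$ for $l\notin\{0,\ldots,J\}$. Summing over the live nodes gives
\begin{equation}\label{form}
|\nabla^\ell P_j[a,\ldots,a]|\le Cr_j^{2-\ell}\Big(\sum_{l\ge j-1}2^{(j-l)/2}a_l\Big)^\ell\qquad(j\le J).
\end{equation}
This proves (a) for $j\le J$. For $P_{J+1}$, use the chain rule with $\|\nabla Q\|^2\le2Q$, $\|\nabla^2Q\|\le1$ and $\nabla^3Q=0$, noting that $P_{J+1}$ is constant where $Q\ge128r_J^2$.

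For $\ell=2$, Young's convolution inequality bounds the sum of the right sides of \eqref{form} over $j$ by $C\sum_la_l^2=C$. This gives $\|\nabla^2H_m\|\le C$. The other bounds in (b) are geometric sums of those in (a).

For (c), near the given point we have $o_\mu=1$ and $e_\mu=g_2(\tau_\mu)=0$ for all $\mu\ge i$. Such a coordinate $\zeta_\mu$ can therefore enter $P_0,\ldots,P_J$ only through the factor $g_1(\tau_\mu)$ in $w_\mu b_\mu$. For $\mu>1$, this factor is multiplied by $e_{\mu-1}$. Indeed, if $\mu$ is not a leaf, then $\mu-1$ is its right child. If $\mu$ is a leaf, then $\mu-1$ is the left sibling of the lowest right child among $\mu$ and its ancestors, so $e_{\mu-1}$ is a factor of $w_\mu$. For $\mu>i$, the multiplier $e_{\mu-1}$ vanishes near the point. Finally, $\partial_\mu Q=0$ when $\zeta_\mu=0$, which handles $P_{J+1}$.
\end{proof}

\subsection{The Lower-Level Function}
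\begin{lemma}\label{LL}
There is an absolute constant $h_0\in(0,1]$ with the following property. If $0<hr_J\le h_0$, then there is a smooth $f:\R^T\times\R\to\R$ with
\[
\nabla^2_{22}f\ge\tfrac12,\qquad\|\nabla^2f\|\le\tfrac32,\qquad\|\nabla^3f\|\le C,\qquad\arg\min_yf(\xi,y)=h^2H(\xi/h).
\]
Moreover, $f(\xi,y)$ is a smooth function of $y$ and $P_0(\xi/h),\ldots,P_{J+1}(\xi/h)$.
\end{lemma}
\begin{proof}
For $(\zeta,s)\in\R^T\times\R$, let $t_m=s-hH_m(\zeta)$, so that $t_{J+2}=s$. For $m\le J+1$, define
\[
E_m=\vartheta\Big(\frac{t_m}{r_m}\Big)\frac{t_{m+1}^2-t_m^2}{2h}=\vartheta\Big(\frac{t_m}{r_m}\Big)\,P_m\,\frac{t_m+t_{m+1}}2 .
\]
Then set
\[
E=\frac{s^2}{2h}-\sum_{m=0}^{J+1}E_m,\qquad f(\xi,y)=h^3E(\xi/h,y/h).
\]
The last assertion of the lemma is clear. If $h_0$ is small enough, Lemma \ref{scales}(b) gives, for $m\le J+2$,
\begin{equation}\label{tm}
|t_m-t_0|\le Chr_m^2\le r_m/4,\qquad\|\nabla^\ell t_m\|\le Cr_m^{1-\ell}\quad(\ell=1,2,3).
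\end{equation}
On the support of $E_m$ we have $|t_m|+|t_{m+1}|\le Cr_m$. The chain and product rules, with Lemma \ref{scales}(a), thus give
\begin{equation}\label{Em}
\|\nabla^\ell E_m\|\le Cr_m^{3-\ell}\qquad(\ell\le3).
\end{equation}
Consequently $\|\nabla^2(f-y^2/2)\|\le Ch\sum_mr_m\le Ch_0\le1/2$, after decreasing $h_0$ if necessary. This proves the first two bounds.

The third derivatives of $f$ equal those of $E$ at the rescaled point. Fix such a point. Let $m$ be the least index in $\{0,\ldots,J+1\}$ with $r_m\ge2|t_0|$, and let $m=J+2$ if there is none. For $m\le j\le J+1$, \eqref{tm} gives $|t_j|<r_j$, so the cutoff in $E_j$ equals $1$ nearby. For $0\le j\le m-6$, we have $|t_j|>r_{m-1}/2-r_j/4>2r_j$, so $E_j$ vanishes nearby. The terms with $j\ge m$ telescope, and near the point
\begin{equation}\label{tele}
E=\frac{t_m^2}{2h}-\sum_{j=\max\{0,m-5\}}^{m-1}E_j .
\end{equation}
The sum has at most five terms, each with bounded third derivative by \eqref{Em}. If $m=J+2$, the first term of \eqref{tele} is quadratic. Otherwise $|t_m|\le r_m$, and its third derivative has norm at most
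\[
|t_m|\,\|\nabla^3H_m\|+3\|\nabla t_m\|\,\|\nabla^2H_m\|\le C .
\]

Finally, at a point with $t_0=0$ we have $m=0$, and \eqref{tele} reads $E=t_0^2/(2h)$. Hence $\partial_sE=0$ at $s=hH(\zeta)$. By strong convexity, $y=h^2H(\xi/h)$ is the unique minimizer.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Lemma \ref{scales}(a) gives $|H|\le C_1r_J^2$ for an absolute constant $C_1$. Let $c_0=\min\{h_0^2,1/C_1\}$ and $c=c_0/2$. Given $\eps\le c$, put
\[
G=\Gamma(1/\eps)\in[1,2/\eps],\qquad h=\eps/G,
\]
and let $J\ge0$ be the largest integer with $2^J\le c_0G/\eps^2$. Then $T\ge2^J>cG/\eps^2$ and $Gh^2r_J^2\le c_0$. In particular, Lemma \ref{LL} applies, and its minimizer $y^*=h^2H(\xi/h)$ satisfies $G|y^*|\le1$.

Write $x=(x_0,\xi)\in\R\times\R^T$, and let $f$ be the function of Lemma \ref{LL}, independent of $x_0$. Put $\phi(t)=\int_0^t(1-\chi(s-2))\,ds$, so that $\phi(t)=t$ for $t\le2$ and $\phi\le3$. Define
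\[
F(x,y)=\chi(\eps x_0-1)\big(G^2\psi(y/G)-1\big)-2\phi(\eps x_0)+\frac{G}{2r_J}\|\xi\|^2 .
\]

\emph{Properties (i) and (ii).} We have
\[
\|\nabla^2F\|\le C(1+\eps G+\eps^2G^2)+G/r_J\le C,
\]
because $\eps G\le2$ and $G/r_J\le\eps\sqrt{G/c}\le\sqrt{2/c}$. Next, $|\nabla_2F|\le G$ everywhere, and $\nabla_2F=0$ unless $x_0>1/\eps$. This proves (ii). Since $|y^*|\le1\le G$,
\[
\Phi(x)=\chi(\eps x_0-1)\big(Gh^2H(\xi/h)-1\big)-2\phi(\eps x_0)+\frac{G}{2r_J}\|\xi\|^2,
\]
where $Gh^2H-1\in[-2,0]$. Thus $\Phi(0)=0$ and $\Phi\ge-8$. Also $D\le2\eps+\frac32|y^*(0)|\le4$. Together with Lemma \ref{LL}, this proves (i).

\emph{Large hypergradients.} If $\eps x_0\le2$, then $\partial_{x_0}\Phi\le-2\eps$. If $\eps x_0\ge2$, then $\nabla_\xi\Phi=\eps(\nabla H(\zeta)+\zeta/r_J)$ with $\zeta=\xi/h$. Lemma \ref{large} therefore shows that
\begin{equation}\label{hard}
\xi_T=0\quad\Longrightarrow\quad\|\nabla\Phi(x)\|>\eps .
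\end{equation}

\emph{The resisting oracle.} Substitute $\xi=O^\top x'$, where $x'\in\R^{2T}$ and $O\in\R^{2T\times T}$ has orthonormal columns $O_1,\ldots,O_T$. This preserves (i), (ii) and \eqref{hard}. We choose the columns while the algorithm runs. When it makes its $i$th query, with $i\le T$, let $O_i$ be a unit vector orthogonal to $O_1,\ldots,O_{i-1}$ and to the $x'$ components of the first $i$ queries. There are at most $2T-1$ constraints, so such a vector exists. If the algorithm stops early, repeat its last query.

At the $i$th query we then have $\xi_\mu=0$ for all $\mu\ge i$, whichever later columns are chosen by this rule. By Lemma \ref{LL}, the vectors $\nabla_\xi f$ and $\nabla_\xi\partial_yf$ are linear combinations of the $\nabla P_j(\xi/h)$. By Lemma \ref{scales}(c), they are supported on the first $i$ coordinates. The same holds for $\nabla_\xi F=G\xi/r_J$. The answer to the $i$th query is thus determined by $O_1,\ldots,O_i$, and it agrees with the final instance.

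Each of the first $T$ queries has $\xi_T=0$. Since $T\ge\lceil c\,\Gamma(1/\eps)/\eps^2\rceil$, property (iii) follows from \eqref{hard}.
\end{proof}

\end{document}
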